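# One Latent Variable for All Domains: Near-Optimal Simultaneous Transport of Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generator that feeds the same latent variable to every domain couples all conditional distributions at once. We ask whether this coupling can be nearly optimal for every pair of domains. We prove that it can whenever the densities lie between $1/B$ and $B$ with respect to the uniform distribution on $[0,1]^d$ or the standard Gaussian. One generator samples every such distribution exactly, and the $L^2$ distance between any two of its outputs is at most $C(B)\sqrt d$ times their Wasserstein distance. The densities need only be measurable, and the bound does not depend on the number of domains or the dimension of the labels. Neither density bound can be dropped. Optimal transport maps from the uniform distribution do not have this property for any $B>1$, already in the plane.

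## 1. Introduction

Conditional generation produces a sample for a domain label $c$ by transforming a latent variable $Z$. Holding $Z$ fixed while changing $c$ translates the sample between domains. Such translations agree with each other automatically, since the result depends only on $Z$ and the final label. Ideally they also alter the sample as little as possible, as optimal transport does.

These two requirements conflict, because optimal transport maps usually do not compose to optimal transport maps. Kim et al. (2023) meet this conflict in their Wasserstein geodesic generator, which draws a representation from one anchor domain and transports it optimally to the others. The error term in their barycenter theorem compares direct transport with transport through a third domain. They remove it by assuming that the representations have the same distribution in every observed domain, their condition (A4).

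This suggests a question. If the distributions are different, and are merely absolutely continuous as in their condition (A2), can one latent variable be nearly optimal for *all pairs* of domains? For arbitrary distributions in dimension at least two the answer is no (Li and Anantharam, 2019). The positive results known to us need special structure, or enough regularity to make a transport map Lipschitz.

We prove that two-sided bounds on the densities suffice. This is a standard class in nonparametric statistics. It allows any number of modes and discontinuities at every scale.

Our contributions are the following.

- We construct one exact generator for all densities between $1/B$ and $B$ that is within a factor $C(B)\sqrt d$ of optimal transport for every pair.
- We show that no generator has a finite factor if either bound is removed.
- We show that transport from a uniform anchor has no finite factor, even when $B$ is arbitrarily close to one.
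- We derive error bounds for latent interpolation at unobserved labels, and a superposition principle, up to a constant, for labels of any dimension.

Section 2 reviews earlier work. Section 3 states the main results, and Section 4 constructs the generator. Appendix A contains all proofs.

## 2. Related Works

### 2.1 Simultaneous Couplings

Families that admit a joint coupling optimal for every pair are called compatible. Examples are univariate distributions, distributions with a common copula, and radial families (Boissard et al., 2015; Panaretos and Zemel, 2019). Abdelgalil and Georgiou (2026) study how far compositions of optimal maps can depart from this situation.

Li and Anantharam (2019) formulate the approximate problem considered here. For the cost $|x-y|^q$ on all distributions on $\mathbb R^d$, they show that a finite factor is attainable exactly when $d=1$ or $q<1$. Our theorem gives a finite factor for the quadratic cost on a class defined only by density bounds.

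### 2.2 Stability of Transport Maps

Optimal maps from a fixed source depend on the target in a Hölder continuous way (Delalande and Mérigot, 2023; Letrouit and Mérigot, 2026). For log-concave sources and boundedly supported targets, the optimal exponent is $1/3$ (OpenAI, 2026; Wang and Wang, 2026). Lipschitz dependence holds at targets whose potential is smooth and strongly convex (Manole et al., 2024).

Diffusions driven by a shared Brownian motion give another simultaneous coupling (Eldan, 2013; Klartag and Lehec, 2025). Alberts et al. (2025) prove that it induces the Wasserstein topology on a compact set. For the Kim–Milman flow map, Chewi et al. (2026) prove Lipschitz dependence up to a logarithm when one target is sufficiently regular. Our bound has no logarithm and assumes no regularity of either target.

### 2.3 Wasserstein Space

On our class, the Wasserstein distance is known to be comparable to a negative Sobolev norm (Loeper, 2006; Peyre, 2018). That comparison embeds the class in a Hilbert space, but it does not produce random variables with the prescribed laws.

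A Lipschitz curve of distributions can be represented by a random curve with the same energy (Ambrosio et al., 2008). Brenier (2003) asked whether this extends to several parameters, and Lavenant (2019) showed that it does not. We recover the representation up to a constant under density bounds.

## 3. Theoretical Results on Generators with a Shared Latent Variable

### 3.1 Basic Notations

We write $W_2$ for the quadratic Wasserstein distance and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The standard Gaussian on $\mathbb R^d$ is $\gamma$, and the uniform distribution on $[0,1]^d$ is $\lambda$.

For a probability measure $\mathsf m$, let $\mathcal D_B(\mathsf m)$ be the set of probability measures $\rho\,\mathsf m$ with $1/B\le\rho\le B$. We identify such a measure with its density. For $\mathsf m\in\{\gamma,\lambda\}$ and $\int\sigma\,d\mathsf m=0$, put

$$\|\sigma\|_{-1}=\sup\Big\{\int\sigma\phi\,d\mathsf m:\ \phi\text{ is }C^1\text{ and Lipschitz},\ \int|\nabla\phi|^2d\mathsf m\le1\Big\}.$$

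### 3.2 Distortion of a Generator

**Definition 1.** A *generator* for a class $\mathcal F$ of distributions consists of one latent variable $Z$ and measurable maps $\mathrm{Gen}(\cdot,\mu)$ such that $\mathrm{Gen}(Z,\mu)\sim\mu$ for all $\mu\in\mathcal F$. Its *distortion* is the least $K\in[1,\infty]$ such that

$$\|\mathrm{Gen}(Z,\mu)-\mathrm{Gen}(Z,\nu)\|_2\le K\,W_2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal F.$$

The left side is always at least $W_2(\mu,\nu)$. The square of the distortion is the pairwise coupling ratio of Li and Anantharam (2019). The same definition applies in any metric space.

### 3.3 A Uniform Upper Bound of the Distortion

Our main result is the following theorem.

**Theorem 1.** *For every $B\ge1$ there is $C(B)<\infty$ such that, for every $d$ and $\mathsf m\in\{\gamma,\lambda\}$, the class $\mathcal D_B(\mathsf m)$ has a generator of distortion at most $C(B)\sqrt d$. There is also an absolute constant $B_0>1$ such that the factor $\sqrt d$ can be omitted when $B\le B_0$.*

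That is, each domain can be generated without knowledge of the others, and all the resulting translations are nearly optimal at once.

The statement survives a bi-Lipschitz change of coordinates. It therefore covers convex bodies, and data on a Lipschitz patch of a manifold in any ambient dimension.

**Corollary 1.** *Let $\Phi$ be a bijection from $[0,1]^d$ onto a metric space, with $\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Phi^{-1})\le L$. Then $\mathcal D_B(\Phi_\#\lambda)$ has a generator of distortion at most $C(B)L\sqrt d$.*

The next two results show that both hypotheses are needed and that the most natural construction fails.

**Proposition 1.** *Let $d=2$ and $B>1$. Neither the class of densities $\rho\le B$ on the square nor the class of densities $\rho\ge1/B$ has a generator of finite distortion.*

**Proposition 2.** *Let $d=2$ and $B>1$, and let $T_\mu$ be the optimal map from $\lambda$ to $\mu$. The generator $T_\mu(Z)$, $Z\sim\lambda$, has infinite distortion on $\mathcal D_B(\lambda)$.*

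The coupling in Proposition 2 is the one that Kim et al. (2023) use on representations, here with a uniform anchor.

## 4. Proposed Method

### 4.1 Motivation

Suppose we sample from coarse to fine scales with a diffusion, and differentiate the sample with respect to the target density. At scale $n$, the mean square of this derivative may grow by a factor $1+CA_n$, where $A_n$ is the local variance of the density at that scale. The total variance is bounded on average but not along every path. The resulting estimate closes only when the density is nearly constant.

We stop this growth by *resets*. With probability comparable to $A_n$, the sample moves to a random lattice point that does not react to small changes of the target. Its derivative then becomes zero.

Resets create discontinuities. To remove them, we hand any sample that comes close to a discontinuity over to a second diffusion, whose drift is weak. This changes the law of the output. We choose the two drifts so that the change is small in the supremum norm, however many scales contribute. An independent generator for nearly constant densities then corrects it exactly.

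### 4.2 Smooth Steps

Fix $B\ge2$ and $\rho\in\mathcal D_B(\gamma)$. Let $P_s$ be convolution with $N(0,sI)$, and put $s_n=2^{-n}$ and $H_n=P_{s_{n+1}}$. Define

$$f_n=P_{s_n}\rho,\qquad v_n=H_n(f_{n+1}^2)-f_n^2,\qquad A_n=H_nv_{n+1}.$$

Since $f_n=H_nf_{n+1}$, the function $v_n$ is a conditional variance.

**Definition 2.** A *profile* of amplitude $\iota\le2$ is a polynomial $\Psi$ of degree at most two such that $1/(2B)\le\Psi\le2B$ and $|\Psi'|+|\Psi''|\le\iota$ on $[1/B,B]$. Given a profile, put

$$u_n=H_n\Psi(f_{n+1}),\qquad \tilde u_n=H_nu_{n+1}=u_n+\tfrac12\Psi''A_n.\tag{1}$$

The *smooth step* $S_n(x)$ is the value at time $s_{n+1}$ of

$$dy_s=\nabla\log P_{s_{n+1}-s}u_{n+1}(y_s)\,ds+d\beta_s,\qquad y_0=x,\tag{2}$$

where the Brownian motions $\beta$ are independent across levels and profiles.

Equation (2) is a Doob transform of Brownian motion. Thus $y_s$ has law $P_s(x,dy)\,P_{s_{n+1}-s}u_{n+1}(y)/\tilde u_n(x)$, and $S_n(x)$ has law

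$$Q_n(x,dy)=H_n(x,dy)\,\frac{u_{n+1}(y)}{\tilde u_n(x)}.\tag{3}$$

These laws lie between $1/(4B^2)$ and $4B^2$ times the corresponding Gaussian laws.

Smooth steps alone handle nearly constant densities.

**Theorem 2.** *There are absolute constants $\eta_0\in(0,1)$ and $C_0$, and a generator $\mathrm{Gen}_0$ for the probability measures $g\gamma$ with $|g-1|\le\eta_0$, such that*

$$\|\mathrm{Gen}_0(Z,g)-\mathrm{Gen}_0(Z,g')\|_2\le C_0\|g-g'\|_{-1}.$$

### 4.3 Conditional Generator with Resets

The construction uses small parameters $\epsilon,\kappa,\delta$ and two profiles:

$$\Psi^h(f)=f-\epsilon f^2,\qquad\Psi^b(f)=1+\kappa f^2.$$

We write $h_n,b_n$ for the corresponding functions $u_n$, and mark their steps and kernels with superscripts $h,b$. By (1),

$$\tilde h_n=h_n-\epsilon A_n,\qquad \tilde b_n=b_n+\kappa A_n.$$

The first profile releases mass in proportion to $A_n$, and the second has room to receive it. Put

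$$q_n=\log(h_n/\tilde h_n),\qquad a_n=q_n/(2\delta).$$

At each level $n$, the latent variable also contains an independent Poisson process of *trials* $(V_j,R_j,U_j,O_j)$. The $V_j$ have unit rate on $(0,\infty)$. Their marks are independent: $R_j^2/s_{n+1}$ is chi-squared with $d+6$ degrees of freedom, $U_j$ is uniform on $[0,1]^d$, and the priority $O_j$ is uniform on $[0,1]$.

Let $\chi(z)$ be the multiple of $(1-|z|^2)_+^2$ whose average over $[-1,1]^d$ is one. Given a position $x$, let $Y_j$ be the point of the lattice $2R_j(\mathbb Z^d+U_j)$ in $x+[-R_j,R_j)^d$. Define

$$L_j=a_n(x)\,\chi\Big(\frac{Y_j-x}{R_j}\Big)\frac{h_{n+1}(Y_j)}{\tilde h_n(x)},\qquad r_j=\frac{V_j}{L_j}\in(0,\infty].\tag{4}$$

**Algorithm 1 (Generation with resets).** Set $X_0=\tilde X_0=0$. For $n=0,1,\dots$, evaluate (4) at $x=X_n$ and proceed as follows.

1. *Reset.* If some trial has $r_j<1$, choose the one with least $O_j$ among these and set $X_{n+1}=Y_j$. Otherwise set $X_{n+1}=S_n^h(X_n)$.
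2. *Deadline.* Each trial with $|r_j-1|<\delta$ sets the deadline
$$n-3\log\big(1-|r_j-1|/\delta\big).\tag{5}$$
Let $T$ be the least deadline set so far, or $\infty$ if there is none. Put $\theta_n=\min\{1,(T-n)_+\}$.
3. *Handover.* Set
$$\tilde X_{n+1}=\tilde X_n+\sin\big(\tfrac\pi2\theta_n\big)(X_{n+1}-X_n)+\cos\big(\tfrac\pi2\theta_n\big)\big(S_n^b(\tilde X_n)-\tilde X_n\big).\tag{6}$$

The output is $\tilde X^\rho=\lim_n\tilde X_n$.

Deadlines set after level $n$ do not affect $\theta_n$, so from now on $T$ denotes the least deadline over all levels. The process $\tilde X$ follows $X$ before $T$ and follows the steps $S^b$ after $T$.

**Theorem 3.** *For $B\ge2$ and $\eta\in(0,1)$, the parameters can be chosen, depending only on $B$ and $\eta$, so that the following holds. For all $\rho,\rho'\in\mathcal D_B(\gamma)$, the output $\tilde X^\rho$ has a density $\mathcal A\rho$ with respect to $\gamma$, and*

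$$|\mathcal A\rho-\rho|\le\eta,\qquad\|\tilde X^\rho-\tilde X^{\rho'}\|_2\le C(B,\eta)\sqrt d\,\|\rho-\rho'\|_{-1}.$$

We now define the generator of Theorem 1 for $\mathsf m=\gamma$. Put $p=1/(2B)$ and

$$\rho^\circ=\frac{\rho-p}{1-p}\in\mathcal D_{2B}(\gamma),\qquad g_\rho=1+\frac{1-p}{p}\,(\rho^\circ-\mathcal A\rho^\circ),\tag{7}$$

where Theorem 3 is used with $2B$ and $\eta=p\eta_0$. Toss one coin, shared by all domains. With probability $1-p$ output $\tilde X^{\rho^\circ}$, and otherwise output $\mathrm{Gen}_0(Z,g_\rho)$.

### 4.4 Generation for Unobserved Domains

Suppose that all conditional distributions $\mathbb P_c$, $c\in\mathcal C$, belong to $\mathcal D_B(\mathsf m)$ with $\mathsf m\in\{\gamma,\lambda\}$. Put $X_c=\mathrm{Gen}(Z,\mathbb P_c)$ and $K=C(B)\sqrt d$. Given observed labels $c_1,\dots,c_M$ and convex weights $\alpha_m$, the latent interpolation $\bar X=\sum_m\alpha_mX_{c_m}$ needs no anchor.

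**Corollary 2.**

*(i) For every label $c$, observed or not,*
$$W_2(\mathbb P_{\bar X},\mathbb P_c)\le\|\bar X-X_c\|_2\le K\sum_m\alpha_mW_2(\mathbb P_{c_m},\mathbb P_c).$$

*(ii) Replacing each $\mathbb P_{c_m}$ by an estimate $\hat{\mathbb P}_m\in\mathcal D_B(\mathsf m)$ changes $\bar X$ by at most $K\sum_m\alpha_mW_2(\hat{\mathbb P}_m,\mathbb P_{c_m})$ in $L^2$.*

*(iii) Suppose $\mathcal C\subset\mathbb R^k$ is bounded and open and $c\mapsto\mathbb P_c$ is Lipschitz. Then $c\mapsto X_c$ has a version with paths in $H^1(\mathcal C;\mathbb R^d)$. For almost every $c$, the norm $\|\partial_iX_c\|_2$ is at most $K$ times the Wasserstein speed of $\mathbb P_c$ in the $i$th direction.*

### 4.5 Relationship with Other Methods

With $\Psi(f)=f$ and no resets, the smooth steps form the process of Föllmer (1985). Its endpoint is the Brownian transport map of Mikulincer and Shenfeld (2024).

Step 1 combines two known devices. One is rejection sampling with shared proposals (Kleinberg and Tardos, 2002; Li and El Gamal, 2018), which Li and Anantharam (2019) apply across scales. The other is a shifted lattice with random spacing (Wilson, 2000). Both are discontinuous in the target. The deadlines and the pair of profiles are what let us use them for the quadratic cost.

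Our generator is not one-to-one in $Z$, so it does not satisfy condition (A1) of Kim et al. (2023). Its encoder is the conditional law of $Z$ given the output, a randomized encoder of the kind used in their variational bound.

## 5. Conclusion

Two-sided density bounds are enough for a single latent variable to transport every pair of domains nearly optimally. Both bounds are needed, and optimal maps from a uniform anchor do not achieve this.

The result is an existence theorem. The construction uses exact smoothed densities, and we make no claim about its computational cost. We do not know whether the factor $\sqrt d$ is necessary for large $B$, or whether the theorem holds for the other distances $W_p$ with $1<p<\infty$.

## Appendix A. Theoretical Results with Proofs

Constants $c,C>0$ depend only on $B$. In particular, they do not depend on $d$, $n$, $N$ or $\epsilon$.

To compare $\rho,\rho'\in\mathcal D_B(\gamma)$, put $\sigma=\rho'-\rho$ and run every construction on $\rho+t\sigma$, $t\in[0,1]$, with the same latent variable. A dot denotes the derivative in $t$.

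Let $\mathcal F_n$ be generated by the noise of the levels below $n$. Let $\xi_0=0,\xi_1,\dots$ be the Gaussian random walk with kernels $H_n$, and let $\mathbb G$ be its law. Its limit $\xi_\infty$ has law $\gamma$, and $f_n(\xi_n)=\mathbb E[\rho(\xi_\infty)\mid\xi_n]$.

### A.1 Further Estimates and Proofs about the Smooth Steps

Define

$$A_n^+=H_nA_{n+1},\qquad w_n=H_n(\dot f_{n+1}^2),\qquad D_n=s_nH_nH_{n+1}w_{n+2}.$$

For a position $x$ moving with velocity $e$, write $\partial=\partial_t+e\cdot\nabla_x$ for the total derivative, and put

$$J_n=\big(A_n^+(x)|e|^2+D_n(x)\big)^{1/2}.$$

**Lemma 1.** *The following hold for every profile.*

*(a) We have $v_n\le2A_n\le4A_n^+$, and $\mathbb E\big[\sum_{l\ge n}A_l^+(\xi_l)\mid\xi_n=x\big]\le B^2$ for every $x$.*

*(b) We have $s_nw_n\le s_nH_nw_{n+1}\le D_n$, and $\sum_n\mathbb ED_n(\xi_n)\le C\|\sigma\|_{-1}^2$.*

*(c) For $s\ge0$, both $U=P_su_n$ and $U=\log P_su_n$ satisfy*
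$$s_n|\nabla U|^2+s_n^2|\nabla^2U|^2\le C\iota^2P_sv_n,\qquad\dot U^2+s_n|\nabla\dot U|^2\le CP_sw_n.$$

*(d) We have*
$$\sqrt{s_n}\,|\nabla A_n|\le CA_n^+,\qquad\sqrt{s_n}\,|\partial A_n|\le C\sqrt{A_n}\,J_n,\qquad s_n|\partial\nabla A_n|\le C\sqrt{A_n^+}\,J_n.$$

*Proof.* Expansion in Hermite polynomials gives, with the Frobenius norm on matrices,

$$s|\nabla P_s\phi|^2+\tfrac12s^2|\nabla^2P_s\phi|^2\le P_s(\phi^2)-(P_s\phi)^2\le sP_s|\nabla\phi|^2.\tag{8}$$

(a) By (8), $v_n\le s_{n+1}H_n|\nabla f_{n+1}|^2\le2H_nv_{n+1}$. Applying this at the next level gives $A_n\le2A_n^+$. The expected sum in (a) is a sum of variances of increments of the martingale $f_l(\xi_l)$, which is bounded by $B$.

(b) The first claim is Jensen's inequality. Let $\sigma=\sum_{k\ge1}\sigma_k$ be the Hermite decomposition, so that $\|\sigma\|_{-1}^2=\sum_k\|\sigma_k\|_{L^2(\gamma)}^2/k$. Then

$$\mathbb ED_n(\xi_n)=s_n\sum_k(1-s_{n+3})^k\|\sigma_k\|_{L^2(\gamma)}^2,$$

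and $\sum_ns_ne^{-ks_n/8}\le C/k$.

(c) Apply (8) to $\Psi(f_{n+1})$ and to $\Psi'(f_{n+1})\dot f_{n+1}$, and then use Jensen's inequality for $P_s$. The bounds pass to the logarithm because $P_su_n\ge1/(2B)$ and $v_n\le B^2$.

(d) We can write $A_n(x)=\frac12\mathbb EF^2$ with $F=f_{n+2}(x+\zeta)-f_{n+2}(x+\zeta')$. Here $\zeta,\zeta'$ are two-step Gaussian displacements that share their first step. For a unit vector $z$, inequality (8) applied to $f_{n+3}$ and $\dot f_{n+3}$ gives

$$\sqrt{s_n}\,\|\nabla_zF\|_2\le C\sqrt{A_n^+},\qquad\sqrt{s_n}\,\|\partial F\|_2+s_n\|\partial\nabla_zF\|_2\le CJ_n.$$

Differentiate $\frac12\mathbb EF^2$ and use Cauchy–Schwarz with $\|F\|_2^2=2A_n\le4A_n^+$. ∎

The derivative of a smooth step has a drift of order $\sqrt{A_n}$, which we cannot sum over scales. We remove it by passing to

$$F_n(x)=x+s_n\nabla\log u_n(x),$$

the expression in Tweedie's formula for a posterior mean. Given $x$ and $e$, define

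$$e'=\partial S_n(x),\qquad\bar e=\partial F_n(x),\qquad\bar e'=\partial(F_{n+1}\circ S_n)(x).$$

**Lemma 2.** *With all functions evaluated at $x$,*

$$|\bar e-e|^2+\mathbb E|e'-e|^2+\mathbb E|\bar e'-e'|^2\le C(\iota^2A_n|e|^2+D_n),\tag{9}$$

$$|\mathbb E\bar e'-\bar e|\le C|\Psi''|\sqrt{A_n^+}\,J_n.\tag{10}$$

*Proof.* The bound on $\bar e-e$ follows from Lemma 1(a)–(c).

Let $\ell_s$ be the drift in (2). It is smooth with bounded derivatives and the noise is additive, so $y_s$ is pathwise smooth in $(x,t)$. The function $z_s=\partial y_s-e$ starts at zero and solves

$$\frac{d}{ds}z_s=\nabla\ell_s\,z_s+\nabla\ell_s\,e+\dot\ell_s.$$

Lemma 1(c) gives $|\nabla\ell_s|\le C/s_n$. Together with the formula for the law of $y_s$, it also gives

$$s_n^2\,\mathbb E|\nabla\ell_s(y_s)|^2\le C\iota^2A_n,\qquad s_n^2\,\mathbb E|\dot\ell_s(y_s)|^2\le CD_n.$$

Gronwall's inequality now bounds $\mathbb E|e'-e|^2$ as claimed.

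At $y=S_n(x)$, Lemma 1(c) gives

$$|\bar e'-e'|^2\le C\big(\iota^2v_{n+1}(y)|e|^2+|e'-e|^2+s_nw_{n+1}(y)\big).$$

Taking expectations with (3) completes (9).

For (10), Gaussian integration by parts in (3) shows that

$$\mathbb E[y-x]=\mathbb E[s_{n+1}\nabla\log u_{n+1}(y)]=s_{n+1}\nabla\log\tilde u_n(x).$$

Since $s_n=2s_{n+1}$, equation (1) gives

$$\mathbb EF_{n+1}(y)-F_n(x)=s_n\nabla\log\frac{\tilde u_n}{u_n}=\frac{\Psi''s_n}{2\tilde u_n}\big(\nabla A_n-A_n\nabla\log u_n\big).$$

Apply $\partial$. Each resulting term satisfies (10), by Lemma 1(d) and the following consequences of Lemma 1(c):

$$\sqrt{s_n}\,|\nabla\log u_n|\le C,\qquad\sqrt{s_n}\,|\partial u_n|+s_n|\partial\nabla\log u_n|\le CJ_n.\qquad∎$$

**Lemma 3.** *There is $\iota_0=\iota_0(B)\in(0,1)$ with the following property. Let $\Psi$ be a convex profile of amplitude at most $\iota_0$, and let $\tau$ be a stopping time. Suppose $(x_n,e_n)$ is adapted, with $x_{n+1}=S_n(x_n)$ and $e_{n+1}=\nabla S_n(x_n)e_n+\dot S_n(x_n)$ for $n\ge\tau$. Then*

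$$\mathbb E\big[|e_N|^2;\tau\le N\big]\le C\,\mathbb E\big[|e_\tau|^2;\tau\le N\big]+C\,\mathbb E\sum_{n\ge\tau}D_n(x_n).$$

*Proof.* All sums and maxima below run over $\tau\le n\le N$ and are zero if that range is empty.

Convexity gives $u_l\le\tilde u_l$. By (3), the path law from any starting point therefore has density at most $4B^2$ with respect to the Gaussian walk.

Let $\zeta_n$ be adapted and $y>0$. Applying Lemma 1(a) at the first $n\ge\tau$ with $\zeta_n^2>y$ gives

$$\mathbb E\sum A_n^+\mathbf 1_{\{\zeta_n^2>y\}}\le C\,\mathbb P(\max\zeta_n^2>y).$$

Integration in $y$ yields the Carleson embedding inequality

$$\mathbb E\sum A_n^+\zeta_n^2\le C\,\mathbb E\max\zeta_n^2.\tag{11}$$

Put $\mathsf M=\mathbb E\max|e_n|^2$ and $\mathsf D=\mathbb E\sum D_n$. We may assume the right side of the lemma is finite, and then $\mathsf M<\infty$ by (9).

Let $\bar e_n$ be the corrected derivative at level $n$. Split $\bar e_n-\bar e_\tau$ into a martingale and a predictable process with increments $p_n$. By (9), (11) and Doob's inequality, the squared maxima of the martingale and of $\bar e_n-e_n$ have expectation at most $C(\iota^2\mathsf M+\mathsf D)$.

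For the predictable part, take $\zeta\ge0$ with $\|\zeta\|_2=1$, and put $\zeta_n=\mathbb E[\zeta\mid\mathcal F_n]$. By (10), (11) and Doob's inequality,

$$\mathbb E\Big[\zeta\sum|p_n|\Big]=\mathbb E\sum\zeta_n|p_n|\le C\iota\Big(\mathbb E\sum A_n^+\zeta_n^2\Big)^{1/2}\Big(\mathbb E\sum J_n^2\Big)^{1/2}\le C\iota(\mathsf M+\mathsf D)^{1/2}.$$

By duality this bounds $\|\sum|p_n|\|_2$. Altogether,

$$\mathsf M\le C\big(\mathbb E[|e_\tau|^2;\tau\le N]+\iota^2\mathsf M+\mathsf D\big).$$

Choose $\iota_0$ with $C\iota_0^2\le1/2$. ∎

### A.2 Proofs of Theoretical Results

#### A.2.1 Proof of Theorem 2

Take $B=2$, $\iota_0=\iota_0(2)$ and $\eta_0=\iota_0/2$. Write $g=\Psi(\rho)$ with $\Psi(f)=1+\iota_0(f-1)$. Then $\rho\in\mathcal D_2(\gamma)$.

Start at $x_0=0$ and apply the smooth steps for $\Psi$. Here $\tilde u_n=u_n$ and $u_0(0)=1$, so the path up to time $N$ has density $\Psi(f_N(\xi_N))$ with respect to $\mathbb G$. Hence $x_N$ converges in $L^2$ to a variable with law $g\gamma$, which we call $\mathrm{Gen}_0(Z,g)$.

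Lemma 3 with $\tau=0$, together with Lemma 1(b), gives $\|\dot x_N\|_2\le C\|\sigma\|_{-1}$. Integrate in $t$, let $N\to\infty$, and use $\sigma=(g'-g)/\iota_0$. ∎

#### A.2.2 Proof of Theorem 3

Fix $\kappa=\kappa(B)$ so that $\Psi^b$ has amplitude at most $\iota_0(B)$ and $\kappa B^2\le1/6$. Put $\delta=\epsilon/\Lambda$, where $\Lambda=\Lambda(B)$ is chosen in Step 3. Take $\epsilon$ small enough that $\Psi^h$ is a profile, $\epsilon A_n/h_n\le1/2$ and $\delta<1$. Then

$$q_n\le C\epsilon A_n,\qquad\frac{\Lambda A_n}{2B}\le a_n\le C\Lambda A_n.\tag{12}$$

The $L_j$ are bounded uniformly in $(x,t)$. Hence, almost surely, only finitely many trials at each level can ever have $r_j<2$.

**Step 1: the law of the output.** Let $\mathbb E_\chi$ denote expectation over $(R,U)$ weighted by $\chi((Y-x)/R)$. Under this weighting, $z=(Y-x)/R$ is independent of $R$ and has density proportional to $(1-|z|^2)_+^2$. This is the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+6}$. Hence $Y\sim H_n(x,\cdot)$ under $\mathbb E_\chi$.

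By the Poisson mapping theorem, given $\mathcal F_n$ and $X_n=x$, the triples $(r_j,Y_j,O_j)$ with $r_j<\infty$ form a Poisson process of intensity

$$a_n(x)\,dr\otimes Q_n^h(x,dy)\otimes do.$$

This has three consequences.

- A reset occurs with probability $1-e^{-a_n}$.
- The point $X_{n+1}$ has law $Q_n^h(x,\cdot)$ and is independent of the deadlines set at level $n$.
- By (5), those deadlines form a Poisson process with mean number $2\delta a_n=q_n$. Each equals $n$ plus an exponential variable of mean $3$.

By (3), the path $(X_0,\dots,X_n)$ has density $\frac{h_n}{h_0}\exp(\sum_{l<n}q_l)$ with respect to $\mathbb G$. Here and below, a function with index $l$ is evaluated at the $l$th point of the path. Given the path, the probability of $\{T\ge n\}$ is

$$\exp\Big(-\sum_{l<n}q_l\big(1-e^{-(n-l)/3}\big)\Big).$$

On this event $\tilde X_l=X_l$ for $l\le n$. So the law of $(\tilde X_0,\dots,\tilde X_n)$, restricted to $\{T\ge n\}$, has density

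$$\frac{h_n}{h_0}\exp\Big(\sum_{l<n}q_le^{-(n-l)/3}\Big)=f_n+O(\epsilon).\tag{13}$$

We used $h_n=f_n+O(\epsilon)$ and $f_0(0)=1$. The error is uniform in $n$ and in the path.

Now fix $n<N$ and consider $\{n\le T<n+1\}$. Given the path up to $n$ and $\{T\ge n\}$, this event has probability at most $\sum_{l\le n}q_le^{-(n-l)/3}$.

Given also the deadlines up to level $n$, the two increments in (6) are independent, and each has density at most $4B^2$ relative to $N(0,s_{n+1}I)$. Since $\sin^2+\cos^2=1$, their combination has density at most $16B^4$ relative to the same Gaussian.

The remaining steps use $Q^b$ and contribute the factor

$$\frac{b_N}{b_{n+1}}\prod_{n<i<N}\omega_i,\qquad\omega_i=\frac{b_i}{b_i+\kappa A_i}.$$

Our choice of $\kappa$ gives $\omega_i\ge e^{-1/6}$ and $A_i\le2(1-\omega_i)/\kappa$. Summing over $n$, the path density restricted to $\{T<N\}$ is therefore at most

$$C\epsilon\sum_{l<N}A_l\sum_{n=l}^{N-1}e^{-(n-l)/3}\prod_{n<i<N}\omega_i\le C\epsilon\sum_{l<N}(1-\omega_l)\prod_{l<i<N}\omega_i\le C\epsilon,$$

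because the last sum telescopes. Combining this with (13), we obtain

$$\Big|\frac{d\,\mathrm{Law}(\tilde X_0,\dots,\tilde X_N)}{d\mathbb G}-f_N\Big|\le C\epsilon.\tag{14}$$

In particular $\mathbb E|\tilde X_{n+1}-\tilde X_n|^2\le Cds_n$, so $\tilde X_N$ converges almost surely and in $L^2$. Testing (14) against nonnegative bounded continuous functions and letting $N\to\infty$ gives $|\mathcal A\rho-\rho|\le C\epsilon$. By Lemma 1(b), it also gives

$$\mathsf D:=\sum_n\mathbb ED_n(\tilde X_n)\le C\|\sigma\|_{-1}^2.\tag{15}$$

**Step 2: the paths $t\mapsto\tilde X_N$ are almost surely Lipschitz.** Fix the noise. Each $L_j$ is a $C^1$ function of $(x,t)$, because $\chi$ and its gradient vanish wherever $Y_j$ changes. Where $L_j>0$, the point $Y_j$ is locally constant. A deadline truncated at $N$ is a Lipschitz function of $L_j$.

Fix $t_0$, and let $m<N$ be the first level at which some $r_j$ equals one at $t_0$. Put $m=N$ if there is no such level.

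Near $t_0$, the choices in Step 1 of the algorithm are constant at all levels below $m$. Hence $X_0,\dots,X_m$ and $\tilde X_0,\dots,\tilde X_m$ are Lipschitz there. This settles the case $m=N$.

If $m<N$, then $\theta_m$ is also Lipschitz near $t_0$. It vanishes wherever a ratio $r_j$ at level $m$ equals one, and these are the only points at which $X_{m+1}$ can jump. Elsewhere $X_{m+1}$ is locally one of finitely many constants or equals $S_m^h(X_m)$.

Thus $\sin(\frac\pi2\theta_m)(X_{m+1}-X_m)$ is continuous, vanishes on that closed set, and is uniformly Lipschitz on the complementary intervals. It is therefore Lipschitz.

Finally, $T<m+1$ near $t_0$, so all later steps of $\tilde X$ are the smooth steps $S^b$. Compactness of $[0,1]$ completes the argument.

For the remaining steps, fix $t$. Almost surely no ratio equals one, and the finite deadlines are distinct and are not integers. Hence $e_n=\dot X_n$ and $\tilde e_n=\frac{d}{dt}\tilde X_n$ exist. Define the stopping times

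$$\tau=\min\{n:T<n\},\qquad\tau_N=\min\{\tau,N\}.$$

For $n<\tau$ we have $\tilde X_n=X_n$ and $\tilde e_n=e_n$.

**Step 3: resets control the derivative before $\tau$.** Let $\bar e_n$ be the corrected derivative for $\Psi^h$, and put

$$\mathcal L_n=|\bar e_n|^2+|\bar e_n-e_n|^2\ge\tfrac12|e_n|^2.$$

After a reset, $e_{n+1}=0$, so $\mathcal L_{n+1}\le Cs_nw_{n+1}(X_{n+1})$ by Lemma 1(c). This bound has conditional expectation at most $CD_n$.

Without a reset, Lemma 2 applies, since the Brownian motion is independent of the trials. Its cross term satisfies

$$2|\bar e|\,|\mathbb E\bar e'-\bar e|\le C\epsilon\big(|e|+\sqrt{D_n}\big)\sqrt{A_n^+}\,J_n\le C\epsilon J_n^2.$$

Consequently,

$$\mathbb E[\mathcal L_{n+1}\mid\mathcal F_n]\le e^{-a_n}(1+C_1A_n)\mathcal L_n+C\epsilon A_n^+|e_n|^2+CD_n.$$

The constant $C_1$ comes from Lemma 2 and does not depend on $\Lambda$. Choose $\Lambda=2B(C_1+1)$. By (12), the coefficient of $\mathcal L_n$ is then at most $e^{-A_n}\le1-cA_n$. Define

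$$\Sigma=\mathbb E\sum_{n<\tau_N}A_n|e_n|^2,\qquad\Sigma^+=\mathbb E\sum_{n<\tau_N}A_n^+|e_n|^2.$$

Both are finite by (9). Summing up to $\tau_N$ and using $\mathcal L_0\le CD_0$ gives

$$\mathbb E\mathcal L_{\tau_N}+c\Sigma\le C\epsilon\Sigma^++C\mathsf D.\tag{16}$$

To bound $\Sigma^+$, note that the reset probability is at most $a_n\le CA_n$. Together with (9), this gives

$$\mathbb E\big[|e_{n+1}-e_n|^2\mid\mathcal F_n\big]\le C(A_n|e_n|^2+D_n).\tag{17}$$

By (3), $A_n^+(X_n)\le C\,\mathbb E[A_{n+1}(X_{n+1})\mid\mathcal F_n]$. Therefore

$$A_n^+|e_n|^2\le C\,\mathbb E\big[A_{n+1}|e_{n+1}|^2+|e_{n+1}-e_n|^2\mid\mathcal F_n\big].$$

Summing yields $\Sigma^+\le C(\Sigma+\mathbb E\mathcal L_{\tau_N}+\mathsf D)$. For $\epsilon\le\epsilon_0(B)$, substitution into (16) gives

$$\mathbb E|e_{\tau_N}|^2+\mathbb E\sum_{n<\tau_N}J_n^2\le C\mathsf D.\tag{18}$$

**Step 4: the handover.** Put

$$\Delta_n=|X_{n+1}-X_n|+|S_n^b(X_n)-X_n|,\qquad e_{n+1}^b=\tfrac{d}{dt}S_n^b(X_n).$$

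At $n=\tau-1$, differentiating (6) gives

$$|\tilde e_\tau|\le|e_\tau|+|e_{n+1}-e_n|+|e_{n+1}^b-e_n|+\tfrac\pi2|\dot T|\Delta_n.\tag{19}$$

On $\{\tau\le N\}$, the first three terms have mean square at most $C\mathsf D$. For the second and third, bound the square by its sum over $n<\tau_N$, and use (9), (17) and (18).

For the last term, suppose $T$ was set by trial $j$ at level $l$. Put $\Gamma_j=|\partial\log L_j|^2$. Since $r_j<2$, equation (5) gives $\dot T^2\le C\delta^{-2}e^{2(n-l)/3}\Gamma_j$. Hence, on $\{\tau\le N\}$,

$$\dot T^2\Delta_{\tau-1}^2\le C\delta^{-2}\sum_{l<\tau_N}\Big(\sum_{j:\,r_j<2}\Gamma_j\Big)\sum_{n\ge l}e^{2(n-l)/3}\Delta_n^2,\tag{20}$$

where $j$ runs over the trials of level $l$.

We bound the $l$th term conditionally on $\mathcal F_l$. Write $x=X_l$, $e=e_l$ and $s=s_{l+1}$. We may assume $A_l(x)>0$, since otherwise the sum over $j$ is empty.

For $n>l$ we have $\mathbb E[\Delta_n^2\mid\mathcal F_n]\le Cds_n$. The resulting series is at most $Cds$, because $e^{2/3}<2$.

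For $n=l$, we bound $\Delta_l^2$ by a constant times the sum of $\sum_{r_j<2}|Y_j-x|^2$ and the squared lengths of the two smooth steps. Those two steps are independent of the trials.

The trials with $r_j<2$ have intensity at most $Ca_l$ times the law defining $\mathbb E_\chi$, and $a_l\le C$. The second moment formula for Poisson sums therefore bounds the conditional expectation of the $l$th term by

$$Ca_l\,\mathbb E_\chi\big[\Gamma\,(ds+|Y-x|^2)\big].\tag{21}$$

Since $Y$ is locally constant,

$$\partial\log L=\partial\log\frac{a_l}{\tilde h_l}+\frac{4\,z\cdot e}{R(1-|z|^2)}+\frac{\dot h_{l+1}(Y)}{h_{l+1}(Y)},\qquad z=\frac{Y-x}{R}.$$

We treat the three terms in order.

*First term.* The function $a_l$ is a constant multiple of $-\log(1-\epsilon A_l/h_l)$, so $|\partial\log a_l|\le2|\partial\log(A_l/h_l)|$. By Lemma 1(c),(d), the square of the first term is at most $CJ_l^2/(sA_l)$. Since $a_l\le CA_l$, it contributes at most $CdJ_l^2$ to (21).

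*Second term.* Under $\mathbb E_\chi$, the vector $z$ is isotropic and $|z|^2\sim\mathrm{Beta}(d/2,3)$. Thus

$$\mathbb E_\chi\frac{16(z\cdot e)^2}{(1-|z|^2)^2}=2(d+4)|e|^2,\qquad\mathbb ER^{-2}=\frac1{(d+4)s}.$$

Using $|Y-x|\le R$ and the independence of $z$ and $R$, the contribution is at most $Cd\,a_l|e|^2\le CdJ_l^2$.

*Third term.* Gaussian integration by parts gives

$$\mathbb E_\chi\big[|Y-x|^2\phi(Y)^2\big]\le2ds\,H_l(\phi^2)+4s^2H_l|\nabla\phi|^2.$$

Taking $\phi=\dot h_{l+1}$ and using Lemma 1(b),(c), the contribution is at most $CdD_l$.

So (21) is at most $CdJ_l^2$. By (18), (19) and (20),

$$\mathbb E\big[|\tilde e_\tau|^2;\tau\le N\big]\le C\delta^{-2}d\,\mathsf D.\tag{22}$$

**Step 5: conclusion.** On $\{\tau>N\}$ we have $\tilde e_N=e_{\tau_N}$, which is controlled by (18). From time $\tau$ onward, Lemma 3 applies to $\tilde X$ with the profile $\Psi^b$. Together with (15) and (22), this gives

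$$\mathbb E|\tilde e_N|^2\le C\delta^{-2}d\,\|\sigma\|_{-1}^2$$

for all $t$ and $N$. By Step 2, we may integrate in $t$ using the theorems of Fubini and Minkowski. Letting $N\to\infty$ gives the Lipschitz bound. Finally, choose $\epsilon\le\epsilon_0(B)$ so that $C\epsilon\le\eta$ in (14). ∎

#### A.2.3 Proof of Theorem 1

We first recall an inequality of Loeper (2006), with its proof for our two reference measures.

**Lemma 4.** *Let $\mathsf m\in\{\gamma,\lambda\}$, and let $\rho,\rho'\le B$ be probability densities with respect to $\mathsf m$. Then $\|\rho-\rho'\|_{-1}\le\sqrt B\,W_2(\rho\mathsf m,\rho'\mathsf m)$.*

*Proof.* Write $\mathsf m=e^{-V}dx$ with $V$ convex. Let $T_1$ be the optimal map, let $T_t=(1-t)\mathrm{id}+tT_1$, and let $\rho_t$ be the density of $(T_t)_\#(\rho\mathsf m)$. The change of variables formula of McCann (1997) gives

$$\log\rho_t(T_tx)=\log\rho(x)-V(x)+V(T_tx)-\log\det\nabla T_t(x).$$

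The right side is convex in $t$, so $\rho_t\le B$. Hence

$$\int\phi\,(\rho'-\rho)\,d\mathsf m\le W_2\int_0^1\|\nabla\phi\|_{L^2(\rho_t\mathsf m)}\,dt\le\sqrt B\,W_2\,\|\nabla\phi\|_{L^2(\mathsf m)}.\qquad∎$$

*The Gaussian case.* In (7) we have $|g_\rho-1|\le\eta_0$, $\int g_\rho\,d\gamma=1$, and

$$(1-p)\mathcal A\rho^\circ+p\,g_\rho=\rho.$$

So the generator is well defined and exact. By Lemma 4 and Theorem 3,

$$\|\mathcal A\rho^\circ-\mathcal A\rho'^\circ\|_{-1}\le C\|\tilde X^{\rho^\circ}-\tilde X^{\rho'^\circ}\|_2\le C\sqrt d\,\|\rho-\rho'\|_{-1}.$$

The same bound follows for $\|g_\rho-g_{\rho'}\|_{-1}$. Theorem 2 now gives

$$\|\mathrm{Gen}(Z,\rho)-\mathrm{Gen}(Z,\rho')\|_2\le C\sqrt d\,\|\rho-\rho'\|_{-1},\tag{23}$$

and Lemma 4 finishes this case. For $B\le B_0:=1+\eta_0$, use $\mathrm{Gen}_0$ alone, which gives (23) without $\sqrt d$.

*The cube.* Let $\varphi$ be the univariate standard Gaussian density. The image of this Gaussian under $x\mapsto\operatorname{dist}(x,2\mathbb Z)$ has the smooth positive density $\bar\varphi(y)=2\sum_k\varphi(y+2k)$ on $[0,1]$. Let $\Theta$ be its distribution function.

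Let $\Pi$ apply $x\mapsto\Theta(\operatorname{dist}(x,2\mathbb Z))$ to each coordinate. Then $\Pi_\#\gamma=\lambda$, and the Lipschitz constant of $\Pi$ is absolute. For $\rho\in\mathcal D_B(\lambda)$, output $\Pi(\mathrm{Gen}(Z,\rho\circ\Pi))$, which has law $\rho\lambda$.

By (23) and Lemma 4, it remains to show that $\|\sigma\circ\Pi\|_{-1}\le C\|\sigma\|_{-1}$. By duality, it suffices to show that $\mathsf E\phi=\mathbb E_\gamma[\phi\mid\Pi=\cdot\,]$ satisfies

$$\int|\nabla\mathsf E\phi|^2d\lambda\le C\int|\nabla\phi|^2d\gamma.\tag{24}$$

In one dimension,

$$\mathsf E\phi(\Theta(y))=\sum_{k,\pm}p_k(y)\,\phi(\pm(y+2k)),\qquad p_k(y)=\frac{\varphi(y+2k)}{\bar\varphi(y)}.$$

The weights satisfy $\sum_kp_k'=0$ and $\sum_k(p_k')^2/p_k\le C$. Differentiation and Cauchy–Schwarz bound the left side of (24) by $C\int(\phi')^2d\gamma+C\operatorname{Var}_\gamma\phi$. The Gaussian Poincaré inequality then gives (24).

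In $d$ dimensions, $\mathsf E$ is a product of these one-dimensional operators, each a contraction in $L^2$. Apply the one-dimensional bound to each partial derivative and sum. ∎

#### A.2.4 Proofs of Corollaries 1 and 2

For Corollary 1, use the generator $\Phi(\mathrm{Gen}(Z,\Phi^{-1}_\#\mu))$.

Parts (i) and (ii) of Corollary 2 follow from Theorem 1 and the triangle inequality in $L^2$.

In (iii), $c\mapsto X_c$ is a Lipschitz map into the separable Hilbert space $L^2$. It is therefore differentiable almost everywhere and belongs to $H^1(\mathcal C;L^2)$. By Fubini's theorem, this is the space of square-integrable random elements of $H^1(\mathcal C;\mathbb R^d)$. Applying Theorem 1 to difference quotients gives the bound on the derivative. ∎

#### A.2.5 Proof of Proposition 1

We adapt the rotating two-point example of Lavenant (2019). Fix $M\ge3$ and $R<1/6$, and let $o$ be the center of the square. Let $G_m^\pm$ be the discs of radius $R/4$ centered at $o\pm Re^{i\pi m/M}$, and let $G$ be the disc of radius $3R$ centered at $o$. Put

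$$\mu_m=(1-p)\nu+p\,\mathrm{Unif}(G_m^+\cup G_m^-),$$

where $p>0$ and $\nu$ satisfy $M\nu(G)\le p/4$.

For the class $\rho\ge1/B$, take $\nu=\lambda$, $p=1-1/B$, and $R$ small. For the class $\rho\le B$, take $\nu$ uniform on the complement of $G$, and choose first $R$ and then $p$ small. In both cases $\mu_M=\mu_0$ and

$$W_2^2(\mu_m,\mu_{m+1})\le p(\pi R/M)^2.$$

Let $X_m$ be the outputs of a generator of distortion $K$, so that $X_M=X_0$. With probability at least $p/4$, we have $X_0\in G_0^+=G_M^-$ and no $X_m$ lies in $G\setminus(G_m^+\cup G_m^-)$.

On this event, some $m$ has $X_m\in G_m^+$ and $X_{m+1}\notin G_{m+1}^+$. Then $|X_m-X_{m+1}|\ge R$. Hence

$$\frac{pR^2}{4}\le\sum_{m<M}\mathbb E|X_m-X_{m+1}|^2\le\frac{K^2p\pi^2R^2}{M}.$$

Thus $K\ge\sqrt M/(2\pi)$ for every $M$. ∎

#### A.2.6 Proof of Proposition 2

We use two published results.

- For a smooth density bounded above and below on the square, the optimal map from $\lambda$ is a smooth diffeomorphism of the open square (Caffarelli, 1992).
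- For every $\eta>0$, there is a continuous function from the square to $[1,1+\eta]$ that is not almost everywhere the Jacobian of any bi-Lipschitz map into $\mathbb R^2$ (Burago and Kleiner, 1998; see also McMullen, 1998).

Suppose the distortion is $K<\infty$. Let $\rho$ be smooth on the closed square with values in $(1/B,B)$, and let $\nabla\phi$ be its optimal map.

For $\psi\in C_c^\infty((0,1)^2)$ and small $t$, the map $\nabla(\phi+t\psi)$ is optimal onto some $\mu_t\in\mathcal D_B(\lambda)$. For $\alpha\in\mathbb R$, the flow of $\alpha\nabla^\perp\psi$ preserves $\lambda$. Precomposing with this flow gives

$$W_2(\mu_t,\mu_0)\le t\,\|\nabla\psi+\alpha\nabla^2\phi\,\nabla^\perp\psi\|_{L^2}+o(t).$$

Therefore $\|\nabla\psi\|_{L^2}\le K\|\nabla\psi+\alpha\nabla^2\phi\,\nabla^\perp\psi\|_{L^2}$.

Take $\psi(y)=\zeta(y)\sin(\omega k\cdot y)/\omega$, let $\omega\to\infty$, and then concentrate the cutoff $\zeta$ at a point $x$. We obtain

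$$|k|\le K\,|k+\alpha\nabla^2\phi(x)k^\perp|\qquad\text{for all }k\in\mathbb R^2,\ \alpha\in\mathbb R.$$

In an eigenbasis, write $\nabla^2\phi(x)=\operatorname{diag}(a,b)$ with $a\ge b>0$. The choice $k=(\sqrt a,\sqrt b)$, $k^\perp=(-\sqrt b,\sqrt a)$ and $\alpha=(ab)^{-1/2}$ gives $a\le4K^2b$.

Since $ab\in[1/B,B]$, both eigenvalues lie between $(2K\sqrt B)^{-1}$ and $2K\sqrt B$. So $\nabla\phi$ is bi-Lipschitz with a constant that does not depend on $\rho$.

By uniform approximation and the Arzelà–Ascoli theorem, every continuous density with values in $(1/B,B)$ is then the image of $\lambda$ under a bi-Lipschitz homeomorphism of the square. It is therefore the Jacobian of the inverse map. After normalizing the Burago–Kleiner function with $\eta<B-1$, this is a contradiction. ∎
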